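# HOW MUCH CAN LOCAL SEARCH IMPROVE A PARTICLE FILTER? A LOWER BOUND FOR GENERIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

Abstract: The LS-N-IPS filter copes with reliable observations by moving each predicted particle before weighting it. A limit on all such searches is proved for smooth additive-noise systems on the $d$-torus, with $m<d$ sensor outputs and Gaussian sensor noise of small size $\delta$. The search treats the predicted particles independently and does not see their parents. It may have any length, know the system exactly, read a fixed number of past observations and choose the weights. For each system in an open and dense set, the time-uniform error with $N$ particles is at least of order $\min\{(N\delta^m)^{-1/2},N^{-2/(m+4)}\}$. This order is attained when the sensor has no critical points.

Keywords: Particle filter, LS-N-IPS, Nudging, Lower bound

## 1. INTRODUCTION

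A precise sensor makes the basic particle filter, N-IPS, inefficient, because few predictions land where the likelihood is large. Torma and Szepesvári (2001) proposed to move each prediction towards higher likelihood by a local search. They bounded the error of the resulting filter, LS-N-IPS, uniformly in time by a sampling term and a bias term. Their bound deteriorates as the sensor becomes more precise, so it does not say how much a good search can gain.

The answer depends on the system. In a linear Gaussian system, a search built from the model produces exact posterior samples at every noise level. One might hope that other systems also have such a search, even if it is hard to find.

We show that generic partially observed systems do not. For them, a search with error $\varepsilon$ can move the particles that carry the weight only by about $\sqrt\varepsilon$. As a result it needs

$$N\gtrsim\varepsilon^{-2}\min\{\delta^{-m},\varepsilon^{-m/2}\}$$

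particles. The bound holds for each system separately, and the search may be designed for that system with unlimited computation. On the same systems, importance sampling that uses the parent of each particle needs only $O(\varepsilon^{-2})$ particles.

Section 2 defines the class of filters. Section 3 proves the lower bound on an open set of systems, and Section 4 shows that this set is dense. Sharpness is the subject of Section 5. Sections 6 and 7 discuss earlier work and open questions.

## 2. SEARCH FILTERS

Let $\mathcal X=\mathbb R^d/\mathbb Z^d$, and let $\mathcal Y$ be $\mathbb R^m$ or $\mathbb R^m/\mathbb Z^m$, where $1\le m<d$. Distances are written $|x-z|$. Fix a smooth sensor $h:\mathcal X\to\mathcal Y$ whose derivative has rank $m$ somewhere, and consider

$$X_t=f(X_{t-1})+W_t,\qquad Y_t=h(X_t)+\delta V_t,\qquad 0<\delta\le1.$$

Here $X_0\sim\pi_0$, the noises are independent, $V_t$ is standard Gaussian and $W_t$ has density $p$. A *system* is a pair $(f,p)$ of smooth functions with $\kappa\le p\le1/\kappa$ for some $\kappa>0$.

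Let $g(y|x)$ be the observation density and $\gamma_y^\delta$ the probability measure proportional to $g(y|x)\,dx$. The predictive density and the posterior are

$$\eta_t=p*f_\#\pi_{t-1},\qquad \pi_t=\eta_t\gamma^\delta_{Y_t}/\gamma^\delta_{Y_t}(\eta_t),$$

where $f_\#$ denotes the image of a measure under $f$.

A *search filter with memory $L$* has the following form.

(1) Initialization: draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\hat\pi_0=\pi_0$.

(2) For $t=1,2,\dots$:
- Predict $\bar X_t^{(i)}=f(X_{t-1}^{(i)})+W_t^{(i)}$.
- Independently for each $i$, draw a weight $w_t^{(i)}>0$ and a position $Z_t^{(i)}$ from a Markov kernel $S_t(\,\cdot\mid\bar X_t^{(i)},Y_{t-L:t})$.
- Put $\hat\pi_t(\varphi)=\sum_iw_t^{(i)}\varphi(Z_t^{(i)})/\sum_iw_t^{(i)}$.
- Draw the $X_t^{(i)}$ independently from $\hat\pi_t$, and let $\pi_t^N$ be their empirical measure.

The kernels $S_t$ may depend in any way on $f,p,h,\pi_0,\delta$ and $N$. LS-N-IPS, with any search operator, is the case $L=0$ and $w_t^{(i)}=g(Y_t|Z_t^{(i)})$.

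With $\|\varphi\|_{BL}=\|\varphi\|_\infty+\operatorname{Lip}(\varphi)$, define the error

$$\mathcal E_t=\sup_{\|\varphi\|_{BL}\le1}E\big(|\pi_t^N(\varphi)-\pi_t(\varphi)|\;\big|\;Y_{1:t}\big).$$

A lower bound on $\mathcal E_t$ also applies to the larger class of bounded measurable test functions used by Torma and Szepesvári.

Two examples show that a lower bound must use some property of the system. If $f$ is constant, then $\pi_t$ depends only on $Y_t$, and $S_t$ can sample from it. In a linear Gaussian system on $\mathbb R^d$, the move $x\mapsto x+G_t(y-Hx-\delta V)$, with the Kalman gain $G_t$ and fresh noise $V$, turns predictive samples into posterior samples (Burgers et al., 1998). With equal weights, both searches have error $O(N^{-1/2})$ for all $\delta$.

We use two standard facts.

*Forgetting* (Del Moral and Guionnet, 2001; Del Moral, 2004, Chapter 4). For any observations and any $\delta>0$, the exact filter maps a posterior $\mu$ at time $s$ to the posterior at time $t$ given by

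$$\Phi_{s,t}(\mu)(\varphi)=\frac{\mu(H\,P\varphi)}{\mu(H)},\qquad \kappa^2\le H\le1,\qquad \operatorname{osc}(P\varphi)\le(1-\kappa^2)^{t-s}\operatorname{osc}(\varphi).\tag{1}$$

The function $H$ and the Markov kernel $P$ do not depend on $\mu$.

*Regular observations.* By Sard's theorem and compactness, there is an open ball $O\subset\mathcal Y$ whose closure consists of regular values attained by $h$. Over a neighborhood of $\bar O$, the map $h$ is smoothly equivalent to the projection of a product. Integration in these coordinates gives, uniformly in $y\in O$, $\delta\le1$, $x\in\mathcal X$ and $s>0$,

$$\int g(y|z)\,dz\ge c,\qquad \gamma_y^\delta(|h-y|^2)\le C\delta^2,\qquad \operatorname{vol}\{|h-y|\le s\}\le Cs^m,\tag{2}$$

$$\gamma_y^\delta(B(x,s))\le Cs^d\max(s,\delta)^{-m}.\tag{3}$$

Moreover, $\gamma_y^\delta$ extends weakly continuously to $(y,\delta)\in O\times[0,1]$. The limit $\gamma_y^0$ has a positive density on the $(d-m)$-dimensional manifold $F_y=h^{-1}(y)$. In particular, it has no atoms.

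## 3. A LOWER BOUND FOR ALL SEARCHES

Put
$$r(N,\delta)=\min\{(N\delta^m)^{-1/2},\,N^{-2/(m+4)}\}.$$

**Theorem 3.1.** *For every $L\ge0$ there is a set $\mathcal G_L$ of systems, open for the uniform distance on $f$ and the $C^2$ distance on $p$, with the following properties.*

*(a) For each system in $\mathcal G_L$ there are $c,\delta_0>0$ and $N_0,t_0$ such that every search filter with memory $L$ satisfies*

$$E(\mathcal E_{t-1}+\mathcal E_t)\ge c\,r(N,\delta)\qquad\text{for all }\delta\le\delta_0,\ N\ge N_0,\ t\ge t_0.$$

*(b) $\mathcal G_L$ is dense in the $C^\infty$ topology on systems.*

*(c) If $p$ is a fixed wrapped Gaussian density, then $\{f:(f,p)\in\mathcal G_L\}$ is dense for the uniform distance.*

By (b) and Baire's theorem, a $C^\infty$-generic system satisfies (a) for all $L$, with constants depending on $L$. We define $\mathcal G_L$ and prove (a) here. Parts (b) and (c) are proved in Section 4.

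The idea is to compare several observation records that end in the same $L+1$ values. The search must treat them alike, although their predictive densities differ. We look for test functions whose errors on these records add up to at least the squared distance travelled by the particles.

Let $\eta_1,\dots,\eta_J$ be positive $C^2$ functions and $\gamma$ a probability measure on $\mathcal X$. An *$M$-certificate* for $(\eta_1,\dots,\eta_J;\gamma)$ consists of functions $a_j$ with $\|a_j\|_{BL}\le M$ such that

$$\gamma(a_j\eta_j)=0\ \text{ for every }j,\qquad \sum_ja_j(z)\eta_j(x)\ge|x-z|^2\ \text{ for all }x,z.\tag{4}$$

Call the tuple *stably certified* if, for some $M$, all tuples in a neighborhood of it have an $M$-certificate. Neighborhoods refer to the $C^2$ topology for the functions and the weak topology for $\gamma$. This is an open property, and it is preserved when the $\eta_j$ are multiplied by positive constants.

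For $y\in O$, the unnormalized noise-free filter step is the linear map

$$\Psi_y\eta=p*f_\#(\eta\gamma_y^0).$$

It makes sense for continuous $f$, and $\Psi_y\eta\in C^2$ depends continuously on $(f,p,y,\eta)$. Letting $\delta\to0$ in (1) shows that the normalized iterates of $\Psi_y$ converge in $C^2$ to a density $\eta_y^*$, locally uniformly in $(f,p)$. Thus $\eta_y^*$ is continuous in $(f,p)$, and $\Psi_y$ fixes it up to a scalar.

Let $\mathcal G_L$ consist of the systems for which there are $J$ and points $y_*,y_1,\dots,y_J,v_0,\dots,v_L\in O$ such that

$$\Big(\big(\Psi_{v_1}\cdots\Psi_{v_L}\Psi_{y_j}\eta_{y_*}^*\big)_{j\le J};\ \gamma_{v_0}^0\Big)\quad\text{is stably certified.}\tag{5}$$

By continuity, (5) is an open condition, even among continuous $f$.

The weights need not have any moments, so we cannot simply replace the particle system by its infinite-sample limit. The next lemma provides a substitute.

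**Lemma 3.2.** *Let $\mu$ be the law of a triple $(x,w,z)\in\mathcal X\times(0,\infty)\times\mathcal X$ with $x$ uniform. For $j\le J$, let $\xi_j$ be a probability density with $\kappa\le\xi_j\le1/\kappa$, and let $\varphi_j:\mathcal X\to\mathbb R^k$ satisfy $1/M\le|\varphi_j|\le M$. Suppose that, for each $j$, a sample of $N$ independent triples from $\mu_j=\xi_j(x)\mu$ satisfies*

$$E\,\Big|\frac{\sum_iw_i\varphi_j(z_i)}{\sum_iw_i}\Big|\le\varepsilon.$$

*There are $\varepsilon_1,C>0$, depending only on $\kappa,M,k$, with the following property. If $1/N\le\varepsilon\le\varepsilon_1$, then some probability measure $\nu(dx,dz)$, whose first marginal has a density $\omega$, satisfies*

$$\Big|\int\xi_j(x)\varphi_j(z)\,d\nu\Big|\le C\varepsilon\ \text{ for all }j,\qquad \int\omega^2\,dx\le CN\varepsilon^2.\tag{6}$$

Proof. Choose a threshold $\tau$ and an event $A$ with $\mu(A^c)=\kappa/(2N)$, such that $w\le\tau$ on $A$ and $w\ge\tau$ on $A^c$. Ties are broken by an auxiliary uniform variable. Rescale the weights so that $\mu(w1_A)=1$, and let $\nu$ be the law of $(x,z)$ under $w1_A\mu$.

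Fix $j$. We have $\kappa^2/(2N)\le\mu_j(A^c)\le1/(2N)$. So the sample has no member in $A^c$ with probability at least $1/2$, and exactly one with probability at least $\kappa^2/4$. Conditionally on either event, the hypothesis holds with $C\varepsilon$ in place of $\varepsilon$.

Draw $N$ independent triples from $\mu_j(\cdot|A)$, and one more, indexed by $*$, from $\mu_j(\cdot|A^c)$. Put $U_i=w_i\varphi_j(z_i)$, $U=\sum_{i\le N}U_i$ and $\Sigma=\sum_{i\le N}w_i$. Since $Ew_i\le2/\kappa$, Markov's inequality shows that the four inequalities

$$\Sigma\le CN,\quad w_N\le C,\quad |U|\le C\varepsilon\Sigma,\quad |U-U_N+U_*|\le C\varepsilon(\Sigma+w_*)$$

hold together with positive probability. They imply $w_*/M\le C\varepsilon N+C\varepsilon w_*+C$. For small $\varepsilon_1$, and because $\varepsilon N\ge1$, it follows that

$$\tau\le w_*\le C\varepsilon N.$$

Next, the Cauchy–Schwarz inequality gives
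$$\|U\|_{1/2}:=(E|U|^{1/2})^2\le E(|U|/\Sigma)\,E\Sigma\le C\varepsilon N.$$
The summands of $U$ are independent and bounded by $M\tau$, so
$$E|U|^4\le C(E|U|^2)^2+C\tau^2E|U|^2.$$
Hence either $\|U\|_2\le\tau$ or $\|U\|_4\le C\|U\|_2$. In the second case, Hölder's inequality $\|U\|_2\le\|U\|_{1/2}^{1/7}\|U\|_4^{6/7}$ gives $\|U\|_2\le C\|U\|_{1/2}$. In both cases $\|U\|_2\le C\varepsilon N$.

Now $N|EU_1|\le\|U\|_2$ gives the first part of (6). Also $NE|U_1|^2\le E|U|^2$ and $|\varphi_j|\ge1/M$, so $\mu(w^21_A)\le CN\varepsilon^2$. Since $\omega(x)=\mu(w1_A\mid x)$, Jensen's inequality gives the second part. □

**Proof of Theorem 3.1(a).** Constants may depend on the system, $h$ and $L$, but not on the search, $N$, $\delta$ or $t$. Write $e=E(\mathcal E_{t-1}+\mathcal E_t)$.

*Step 1: choice of records.* Say that a record $y_{1:t}$ has type $j$ if its last $n+L+2$ entries lie in prescribed small balls in $O$ around

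$$\underbrace{y_*,\dots,y_*}_{n},\ y_j,\ v_L,\dots,v_1,v_0.$$

The balls around the $v_i$ are the same for all $j$. Choose first $n$ large, and then the balls and $\delta_0$ small. By (1), replacing the predictive density at the start of this block by $\eta_{y_*}^*$ changes $\eta_t$ arbitrarily little in $C^2$. By continuity, $\eta_t$ is then close to the normalized $j$th function in (5), and $\gamma_{y_t}^\delta$ is close to $\gamma_{v_0}^0$.

Consequently there is an $M$ with this property: any $J$ records of types $1,\dots,J$ that share their last $L+1$ entries give a tuple with an $M$-certificate. Put $t_0=n+L+2$.

By (2), the conditional density of each observation given the earlier ones is at least $c\kappa$ on $O$. Average first over the last $L+1$ entries and then over the remaining ones. This yields $J$ records as above on each of which

$$\mathcal E_{t-1}+\mathcal E_t\le Ce.$$

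Fix these records. Let $y$ be their common last entry, let $\eta^j$ and $\pi^j$ be their predictive densities and posteriors at time $t$, and let $(a_j)$ be the certificate. By (4), $\pi^j(a_j)=0$. All $J$ records use the same search kernel at time $t$. Let $\mu$ be the joint law of a uniform input $x$ and the output $(w,z)$ of this kernel.

*Step 2: choice of test functions.* Put $\rho=|h-y|^2$ and $u(z)=(\cos2\pi z_i,\sin2\pi z_i)_{i\le d}$. Define

$$\varphi_j=\big(a_j,\ \rho-\pi^j(\rho),\ u-\pi^j(u)\big).$$

Then $\pi^j(\varphi_j)=0$, and the components have bounded $BL$ norms. Since $\pi^j\le\kappa^{-2}\gamma_y^\delta$, (3) shows that all balls of some fixed radius have $\pi^j$-mass at most $1/2$. The variance of $u$ is therefore bounded below, so $|\pi^j(u)|^2\le d-c$. As $|u|^2=d$ everywhere, $|\varphi_j|$ is bounded below too.

Run the filter on record $j$. Given $\hat\pi_{t-1}$, the predictions are independent with density $\hat\eta=p*f_\#\hat\pi_{t-1}\in[\kappa,1/\kappa]$. By Jensen's inequality, the errors of $\hat\pi_s$ are at most those of $\pi_s^N$. If $p_k$ are the Fourier coefficients of $p$, then

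$$E\|\hat\eta-\eta^j\|_\infty\le\sum_k|p_k|\,E\big|(\hat\pi_{t-1}-\pi_{t-1})(\exp(-2\pi\mathrm ik\cdot f))\big|\le Ce,$$

because $\sum_k|p_k|(1+|k|)<\infty$. Also $E|\hat\pi_t(\varphi_j)|\le Ce$. Hence there is a realization $\xi_j$ of $\hat\eta$ for which $\|\xi_j-\eta^j\|_\infty\le Ce$ and the conditional mean of $|\hat\pi_t(\varphi_j)|$ is at most $Ce$.

*Step 3: the search is short.* Put $\varepsilon=Ce+1/N$, and suppose first that $\varepsilon\le\varepsilon_1$. Take $\nu$ from Lemma 3.2. Summing the first components of (6) over $j$ and using (4), we obtain

$$\int|x-z|^2\,d\nu\le\sum_j\int a_j(z)\xi_j(x)\,d\nu+C\varepsilon\le C\varepsilon.\tag{7}$$

The second component of (6), together with (2), gives $\int\rho(z)\,d\nu\le C(\varepsilon+\delta^2)$. Since $\rho(x)\le2\rho(z)+C|x-z|^2$, it follows that

$$\int\rho\,\omega\,dx\le C(\varepsilon+\delta^2).$$

Thus half of the mass of $\omega$ lies in a set $\{\rho\le C(\varepsilon+\delta^2)\}$, whose volume is at most $C(\varepsilon+\delta^2)^{m/2}$ by (2). The Cauchy–Schwarz inequality and (6) give

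$$\tfrac14\le C(\varepsilon+\delta^2)^{m/2}N\varepsilon^2.$$

Considering the cases $\varepsilon\le\delta^2$ and $\varepsilon>\delta^2$, we get $\varepsilon\ge c\,r(N,\delta)$. This also holds when $\varepsilon>\varepsilon_1$, because $r\le1$. Finally $r\ge N^{-1/2}$, so the term $1/N$ can be absorbed for $N\ge N_0$. □

Torma and Szepesvári control the bias through the search length. Inequality (7) goes the other way: the error controls the weighted mean squared length of the search.

## 4. GENERIC SYSTEMS HAVE CERTIFICATES

Let $e_0,\dots,e_{2d}$ be the functions $1,\cos2\pi x_i,\sin2\pi x_i$. Call a finite-dimensional space $\mathcal V\subset C^2(\mathcal X)$ *rich* if it contains functions $\tilde e_k$ with $\|\tilde e_k-e_k\|_{C^2}\le\alpha$. Here $\alpha=\alpha(d)>0$ is a small constant, fixed in the next proof. Elements of $\mathcal V$ are *in general position* if no nonzero quadratic form on $\mathcal V$ vanishes at all of them. Such elements span $\mathcal V$.

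**Lemma 4.1.** *Let $\eta_1,\dots,\eta_J$ be positive functions in general position in a rich space $\mathcal V$. If $\gamma$ is not a point mass, then $(\eta_1,\dots,\eta_J;\gamma)$ is stably certified.*

Proof. For a Lipschitz field $a:\mathcal X\to\mathbb R^J$, put

$$q_a(x,z)=\sum_ja_j(z)\eta_j(x),\qquad b(a)=\big(\gamma(a_j\eta_j)\big)_{j\le J}.$$

Call $a$ *flat* if, for every $z$, the function $q_a(\cdot,z)$ has value and gradient zero at $z$. Call it *null* if $q_a\equiv0$. For flat $a$, the vector $b(a)$ lies in the hyperplane $\Pi=\{b:\sum_jb_j=0\}$.

*Flattening.* At every $z$, the matrix of values and gradients of the $e_k$ has rank $d+1$. For small $\alpha$ this remains true, uniformly, for all functions within $2\alpha$ of the $e_k$ in $C^2$. The pseudoinverse of the matrix is then bounded and Lipschitz in $z$. We can therefore flatten any field, by subtracting the combination of the $\tilde e_k$ that has the same value and gradient at $z$ as $q_a(\cdot,z)$. The correction is bounded by a constant times the size of that value and gradient.

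The function $\sum_i(1-\cos2\pi(x_i-z_i))$ is at least $8|x-z|^2$, and it is a combination of the $e_k(x)$ with coefficients smooth in $z$. Replace $e_k$ by $\tilde e_k$ and flatten. The change has $C^2$ norm at most $C(d)\alpha$ and vanishes to first order at $z$, so it is at most $C(d)\alpha|x-z|^2$. For small $\alpha$ we obtain a flat field $a^0$ with

$$q_{a^0}(x,z)\ge2|x-z|^2.\tag{8}$$

*Balancing.* We claim that $b$ maps the null fields onto $\Pi$. Let $\beta\in\mathbb R^J$ be orthogonal to their image. We must show that its coordinates are equal.

Test $\beta$ on the fields $\varphi(z)n$, where $\varphi$ is smooth and $\sum_jn_j\eta_j=0$. This gives $\sum_jn_j\beta_j\eta_j(z)=0$ for every $z$ in the support of $\gamma$. For each such $z$ there is therefore a linear functional $\ell_z$ on $\mathcal V$ with $\ell_z(\eta_j)=\beta_j\eta_j(z)$.

Take two points $z\ne z'$ of the support. The quadratic form

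$$\eta\mapsto\ell_z(\eta)\eta(z')-\ell_{z'}(\eta)\eta(z)$$

vanishes at every $\eta_j$, and hence on all of $\mathcal V$. By (8), evaluation at $z'$ is not identically zero on the hyperplane $\{\eta(z)=0\}$. So $\ell_z$ vanishes on this hyperplane, and it is a multiple of evaluation at $z$. Since $\eta_j(z)>0$, all $\beta_j$ are equal. This proves the claim.

Adding a null field to $a^0$, we may now assume $b(a^0)=0$. Choose null fields $a^1,\dots,a^{J-1}$ whose images under $b$ form a basis of $\Pi$.

*Stability.* Perturb the tuple slightly, and use primes for the perturbed objects. The combinations of the $\eta_j$ that gave $\tilde e_k$ stay within $2\alpha$ of $e_k$. Flatten each $a^i$ with respect to the new functions. The resulting fields $a'^i$ are uniformly close to $a^i$ and have bounded Lipschitz constants. The vectors $b'(a'^i)$ lie in $\Pi$ and are close to $b(a^i)$.

There are thus small numbers $s_i$ such that $a'=a'^0+\sum_{i\ge1}s_ia'^i$ satisfies $b'(a')=0$. The difference $q'_{a'}(\cdot,z)-q_{a^0}(\cdot,z)$ is small in $C^2$ and vanishes to first order at $z$. Its absolute value is therefore at most $|x-z|^2$, and (8) gives (4). □

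It remains to produce such functions by changing the system slightly. The map $\Psi_y$ depends on $f$ only through its values on $F_y$. To *perturb $f$ at $y$* will mean to change it in a neighborhood of $F_y$ that misses all other fibres used so far. This leaves their maps $\Psi$ unchanged.

**Lemma 4.2.** *Let $\gamma$ be a probability measure without atoms on $\mathcal X$, and let $k$ be a Markov kernel from $\mathcal X$ to a closed ball $D\subset\mathbb R^d$. Then $\gamma\otimes k$ is a weak limit of laws of $(x,\psi(x))$, where $x\sim\gamma$ and $\psi:\mathcal X\to D$ is smooth.*

Proof. Partition $\mathcal X$ and $D$ into small cells $A_i$ and $D_l$. Split each $A_i$ into pieces of masses $(\gamma\otimes k)(A_i\times D_l)$, and send the $l$th piece to a point of $D_l$. Approximate this simple function in $L^1(\gamma)$ by a continuous one, project onto $D$ and mollify. □

Say that $p$ is *full of degree $n$* if its nonzero Fourier coefficients are exactly those with $\|k\|_\infty\le n$. Let $\mathcal V_n$ be the real trigonometric polynomials with these frequencies. Every $\Psi_y$ then takes values in $\mathcal V_n$.

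**Lemma 4.3.** *Let $p$ be full of degree $n$ and let $y\in O$. Let $\zeta_1,\dots,\zeta_l$ be continuous and linearly independent on $F_y$, with $\gamma_y^0(\zeta_i)=1$. Let $Q$ be a polynomial that is not identically zero on $\{\xi\in\mathcal V_n:\int\xi=1\}^l$. Then an arbitrarily $C^\infty$-small perturbation of $f$ at $y$ achieves $Q(\Psi_y\zeta_1,\dots,\Psi_y\zeta_l)\ne0$.*

Proof. Choose bounded functions $\chi_i$ dual to the $\zeta_i$ in $L^2(\gamma_y^0)$. For small $\theta_i\in\mathcal V_n$ of integral zero, $1+\sum_i\chi_i(x)\theta_i(x')$ is a transition density. If it replaces the map $x\mapsto f(x)$, then $\Psi_y\zeta_i$ becomes $1+p*\theta_i$. These tuples fill an open subset of the domain of $Q$, so $Q\ne0$ at one of them.

Apply Lemma 4.2 to the displacement $x'-f(x)$. It gives a smooth $\psi:\mathcal X\to\mathbb R^d$ such that $Q\ne0$ for the drift $f+\psi$. We may cut $\psi$ off away from $F_y$.

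For the drift $f+s\psi$, the Fourier coefficients of $\Psi_y\zeta_i$ are entire functions of $s$. Hence the value of $Q$ is analytic in $s$. It is nonzero at $s=1$, and so it is nonzero for all sufficiently small $s\ne0$. □

**Proof of Theorem 3.1(b).** Each of the finitely many changes below can be made arbitrarily small in $C^\infty$. First make $p$ full of some degree $n\ge1$. We next arrange that

$$\mathcal V=\Psi_{v_1}\cdots\Psi_{v_L}\mathcal V_n\quad\text{is rich.}\tag{9}$$

For $L=0$ this already holds, so let $L\ge1$ and pick $v_1\in O$. Since $F_{v_1}$ is infinite, there are $\dim\mathcal V_n$ trigonometric polynomials that are independent on it and have $\gamma_{v_1}^0$-mean one. Lemma 4.3, with $Q$ a determinant, makes their images a basis of $\mathcal V_n$. Thus $e_k=\Psi_{v_1}\zeta_k$ for some trigonometric polynomials $\zeta_k$.

Add very small Fourier coefficients to $p$, so that it becomes full of a larger degree, again called $n$, with all $\zeta_k\in\mathcal V_n$. The functions $\Psi_{v_1}\zeta_k$ stay within $\alpha$ of the $e_k$, so $\Psi_{v_1}\mathcal V_n$ is rich.

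The dimension of $\mathcal V_n|_{F_y}$ is the rank of a Gram matrix under $\gamma_y^0$, so it is lower semicontinuous in $y$. We can therefore choose further distinct points $v_2,\dots,v_L$ near $v_1$, ordered so that this dimension is nondecreasing along $v_1,\dots,v_L$.

For each $i\ge2$, apply Lemma 4.3 at $v_i$, with $Q$ a determinant of restrictions to $F_{v_{i-1}}$. This makes the restrictions of $\Psi_{v_i}\mathcal V_n$ and of $\mathcal V_n$ to $F_{v_{i-1}}$ equal. Then $\Psi_{v_{i-1}}\Psi_{v_i}\mathcal V_n=\Psi_{v_{i-1}}\mathcal V_n$. Hence $\mathcal V=\Psi_{v_1}\mathcal V_n$, and (9) holds.

Fix a new point $y_*$, and choose $y_1,y_2,\dots$ successively. Suppose that a nonzero quadratic form $Q$ on $\mathcal V_n$ vanishes at all functions $\Psi_{y_i}\eta_{y_*}^*$ chosen so far. Take a new point $y_j$, and use Lemma 4.3 with $l=1$ and a multiple of $\eta_{y_*}^*$ to achieve $Q(\Psi_{y_j}\eta_{y_*}^*)\ne0$.

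Each step lowers the dimension of the space of such forms. After finitely many steps the functions are in general position in $\mathcal V_n$. Their images under the surjection in (9) are in general position in $\mathcal V$. Lemma 4.1 now gives (5) for any $v_0\in O$. □

**Proof of Theorem 3.1(c).** Condition (5) is open among continuous drifts, so it suffices to find a continuous drift near $f$ that satisfies it. Fix a small $s>0$ and distinct points $y_*,y',v_1,\dots,v_L\in O$.

We use the following property of a wrapped Gaussian. If $T$ is a continuous linear functional on $C^2$, then $x\mapsto T(p(\cdot-x))$ is real analytic. It vanishes identically only if $T=0$, because $p$ has no zero Fourier coefficient.

Using a space-filling curve on a short arc of $F_{v_i}$, perturb $f$ at each $v_i$ by at most $s$ so that $f(F_{v_i})$ contains a ball. If $T$ annihilates the range of $\Psi_{v_i}$, its analytic function vanishes on this ball, so $T=0$. Thus each $\Psi_{v_i}$ has dense range in $C^2$, and so does $\Psi=\Psi_{v_1}\cdots\Psi_{v_L}$.

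Let $\pi'$ be the probability measure proportional to $\eta_{y_*}^*\gamma_{y'}^0$. Let $\sigma$ be the density of $f_\#\pi'$ convolved with the uniform law on a ball of radius $s$. It is bounded below on some ball $B$ of radius $s/2$.

Consider the functions $c\sigma+\theta$, where $c\in\mathbb R$ and $\theta$ is bounded, supported in $B$ and of integral zero. Their convolutions with $p$ are dense in $C^2$. Indeed, the analytic function of an annihilating $T$ is constant on $B$, hence constant everywhere, and its integral against $\sigma$ is zero.

We can therefore choose a finite-dimensional space $\mathcal W\ni\sigma$ of such functions for which $\mathcal V=\Psi(p*\mathcal W)$ is rich. The densities $\sigma+\theta\in\mathcal W$ with small $\theta$ generate an open cone in $\mathcal W$. So for finitely many of them, $\sigma_1,\dots,\sigma_J$, the functions $\Psi(p*\sigma_j)$ are in general position in $\mathcal V$. By Lemma 4.1, these functions and any $\gamma_{v_0}^0$ form a stably certified tuple.

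Each $\sigma_j$ is obtained from $f_\#\pi'$ by a random displacement of length at most $2s$. Lemma 4.2 gives a smooth $\psi_j$ with $|\psi_j|\le2s$ such that $(f+\psi_j)_\#\pi'$ is arbitrarily close to $\sigma_j$ in the weak topology. Choose distinct points $y_j$ close enough to $y'$, and perturb $f$ at $y_j$ so that it equals $f+\psi_j$ on $F_{y_j}$. After normalization, $\Psi_{y_j}\eta_{y_*}^*$ is then arbitrarily close to $p*\sigma_j$ in $C^2$. This gives (5). □

## 5. SHARPNESS

Let $k_\lambda$ be the uniform density on the centered ball of radius $\lambda\le1/4$. Consider the search of length $\lambda$ and memory zero defined by

$$w=\int k_\lambda(z-x)g(y|z)\,dz,\qquad Z\sim w^{-1}k_\lambda(z-x)g(y|z)\,dz.\tag{10}$$

This is the local sampling step of Torma and Szepesvári (2006), without its correction by the transition density. Unlike LS-N-IPS, it weights a particle by a local average of the likelihood. We take $\lambda=0$ to mean N-IPS.

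**Theorem 5.1.** *Let $\mathcal Y$ be a torus and let $h$ have rank $m$ everywhere, as a coordinate projection does. For every system there is a $C$ such that the filter (10) satisfies*

$$E\big(|\pi_t^N(\varphi)-\pi_t(\varphi)|\;\big|\;Y_{1:t}\big)\le C\Big(\lambda^2+\big(N\max(\lambda,\delta)^m\big)^{-1/2}\Big)$$

*for all $t,N,\delta,\lambda$, all observations and all measurable $\varphi$ with $|\varphi|\le1$. For $\lambda=\frac14\sqrt{r(N,\delta)}$ the right side is $O(r(N,\delta))$.*

Proof. By compactness, (3) now holds for all $y$. Condition on the observations and on $\hat\pi_{s-1}$. Put $\gamma=\gamma_{Y_s}^\delta$ and $\hat\eta=p*f_\#\hat\pi_{s-1}$. Rescale the weights so that $w=(k_\lambda*\gamma)(x)$. Then

$$E(w\varphi(Z))=\gamma\big((\hat\eta*k_\lambda)\varphi\big),\qquad \kappa\le Ew\le1/\kappa,\qquad w\le C\max(\lambda,\delta)^{-m}.$$

The averages of $w\varphi(Z)$ and of $w$ over the particles therefore have standard deviation at most $C(N\max(\lambda,\delta)^m)^{-1/2}$. Since $k_\lambda$ is symmetric and $\|\hat\eta\|_{C^2}\le\|p\|_{C^2}$, we also have $\hat\eta*k_\lambda=\hat\eta(1+O(\lambda^2))$.

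Let $\epsilon$ be the expression in the large parentheses in the theorem, and let $\mu_s=\Phi_{s-1,s}(\hat\pi_{s-1})$. Taking the ratio of the two averages, we get

$$E\big(|\hat\pi_s(\varphi)-\mu_s(\varphi)|\;\big|\;\hat\pi_{s-1}\big)\le C\epsilon\|\varphi\|_\infty.$$

Now
$$\hat\pi_t-\pi_t=\sum_{s=1}^t\big[\Phi_{s,t}(\hat\pi_s)-\Phi_{s,t}(\mu_s)\big].$$
By (1), the $s$th term applied to $\varphi$ is at most $\kappa^{-2}|(\hat\pi_s-\mu_s)(\chi)|$ in absolute value, where $\chi=H\,(P\varphi-\Phi_{s,t}(\mu_s)(\varphi))$. This function is determined by $\hat\pi_{s-1}$, and $\|\chi\|_\infty\le2(1-\kappa^2)^{t-s}$. Summation gives $C\epsilon$. The final resampling adds at most $N^{-1/2}\le\epsilon$. □

For these sensors and every system in $\mathcal G_L$, the best time-uniform error of a search filter with memory $L$ is thus of exact order $r(N,\delta)$, for small $\delta$ and large $N$. Once $N\ge\delta^{-(m+4)}$, no such filter improves on N-IPS by more than a constant factor.

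Neither the restriction on parents nor that on memory can be removed.

- If a particle may use its parent $x'$, it can draw $Z\sim\gamma_y^\delta$ and take the weight $p(Z-f(x'))\in[\kappa,1/\kappa]$. The proof above then gives error $CN^{-1/2}$ for every sensor, uniformly in $\delta$ and $t$.
- If $L$ may be a large multiple of $\log N$, the search can sample from the exact filter restarted $L$ steps earlier. By (1), the error is again $O(N^{-1/2})$.

## 6. RELATED WORK

Local search in particle filters is now usually called nudging. Akyildiz and Míguez (2020) show that nudging at most $\sqrt N$ particles preserves the rate $N^{-1/2}$, with constants that depend on the likelihood. Their independent nudging scheme is a search filter, whereas their batch scheme is not. Theorem 3.1 implies that, on generic systems, the constant in any such bound for a search filter must grow at least like $\delta^{-m/2}$. González et al. (2024) study the marginal likelihood of nudged models, and Del Moral and Gerber (2026) treat these models by perturbation theory. Zhumekenov et al. (2026) construct filters for small observation noise by sampling on manifolds.

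The earlier lower bounds known to us concern the bootstrap filter (Bickel et al., 2008; Du et al., 2020) or exactly weighted proposals (Snyder et al., 2015). They do not cover a filter that accepts some bias in exchange for arbitrary moves and weights.

The exponent $2/(m+4)$ is the classical rate of nonnegative kernel smoothing (Rosenblatt, 1956). It also appears in approximate Bayesian computation and its filters (Barber et al., 2015; Calvet and Czellar, 2015), and Theorem 5.1 is a calculation of that kind. Minimax bounds such as those of Stone (1980) cannot give Theorem 3.1, since they rely on the model being unknown.

The use of nonnegative functions that vanish at one point to constrain a positive operator is due to Korovkin (1960). The additional work here is to build these functions from the predictive densities of one system, to eliminate the unknown normalizing constants, and to handle arbitrary weights at finite $N$. Lemma 4.2 is a standard purification argument (Dvoretzky et al., 1951).

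## 7. CONCLUSIONS

For generic smooth, partially observed systems on a torus, no search filter with bounded memory attains the Monte Carlo rate uniformly in the sensor noise. Its error is at least of order $r(N,\delta)$, even when the search is tailored to the system. For sensors without critical points, a search that uses only the current likelihood attains this order.

The constants are not explicit, so the result does not assess experiments with a handful of particles. Three questions remain open: whether density holds in $C^\infty$ for fixed Gaussian dynamics noise, what happens when the memory grows more slowly than $\log N$, and how much is gained when the searches of different particles interact.
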